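\documentclass{amsart}
\usepackage{amssymb,amsmath,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\LW}{\mathsf{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{abstract}
In this paper, we prove that no algorithm decides whether a linear stochastic system with rational coefficients, one constant delay in the drift, and one constant delay in the noise is mean-square stable for all values of the two delays. The noise may be Brownian or Poisson, and the dimension is bounded by an absolute constant. Without noise, the same question is decidable for any number of delays. First, we show that the positivity set of every function in an explicit algebra is exactly the set of stable delays of some linear system. Then, we encode Diophantine equations in this algebra. It follows that no computable hierarchy of matrix inequalities captures delay-independent incremental stability, and that the existence, for all delays, of symbolic models for the law of the state is undecidable. With 21 delays, stability remains undecidable when all delays are confined to a prescribed interval $(0,b]$. With one delay, the problem is equivalent to the continuous Skolem problem. Finally, we show that the obstruction lies at the stability threshold: if the mean dynamics is strongly delay-independent stable, the worst-case noise gain can be computed to any accuracy.
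\end{abstract}

\title[Undecidability of Delay-Independent Stability]{Undecidability of Delay-Independent Stability for Linear Retarded Jump-Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Symbolic models turn controller synthesis for continuous systems into a problem on finite automata, with the aim of making the whole design automatic. Approximately bisimilar models are available for nonlinear control systems \cite{PGT08}, time-delay systems \cite{PPDT10}, and stochastic control systems \cite{ZMM14}. They can also be built from input sequences, without any grid on the state space \cite{CGG13,ZAG15}. All these constructions assume incremental stability, so an automatic design has to begin by checking it.

Jagtap and Zamani \cite{JZ} brought this approach to retarded jump-diffusion systems. For linear systems with separate delays in the drift, diffusion, and reset terms, they give a matrix inequality that does not involve the delays and implies incremental stability in the second moment \cite[Lemma 2.7]{JZ}. One solution of the inequality therefore certifies the system for all delays, which is what one needs when the delays are not known. However, the condition is only sufficient. This raises the question of which test decides the property exactly.

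For deterministic linear systems the answer is classical. Stability for all values of the delays is a semialgebraic condition on the coefficients \cite{HIT85}. Hence it is decidable by Tarski's procedure \cite{Tar51}, although it is NP-hard \cite{TO96}. Its strong form is characterized by a hierarchy of linear matrix inequalities \cite{Bli02}.

For stochastic systems, on the other hand, exact criteria are known at \emph{fixed} delays. The scalar case is treated in \cite{AMR09}, a loop gain criterion for time-invariant systems with multiplicative noise is given in \cite{FB18}, and recent results cover delayed diffusion in several dimensions \cite{AT26} and neutral equations \cite{Cov}. These criteria do not provide a way to examine all delays at once. To our knowledge, the decidability of that problem has not been settled, and the best available lower bound is the NP-hardness inherited from the deterministic case.

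This paper makes two main contributions. First, we prove a realization theorem (Theorem \ref{thm:real}). For every function $f$ in an explicit algebra of functions of the delays, we construct a linear system with rational coefficients that is stable exactly where $f>0$. Second, we show that an exact test does not exist. Stability for all delays is undecidable within the class of \cite[Lemma 2.7]{JZ}, already for two constant delays, bounded dimension, and a noise-free part that is stable for all delays (Theorem \ref{thm:two}). Consequently, every computable hierarchy of sufficient matrix inequalities misses infinitely many stable systems (Corollary \ref{cor:lmi}). It is also undecidable whether the law of the state, under open-loop inputs, has a finite approximately bisimilar model for all delays (Corollary \ref{cor:symb}). Large delays are not the only source of difficulty: for systems with 21 delays, one cannot tell stability on all of $(0,b]^{21}$ from instability at arbitrarily small positive delays (Theorem \ref{thm:small}).

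Two further results mark the limits of this phenomenon. With one delay, the problem is equivalent to the continuous Skolem problem \cite{BDJB10,COW16} (Theorem \ref{thm:one}). Moreover, under a decidable assumption on the mean dynamics, which all our constructed systems satisfy, the worst-case noise gain is computable to any accuracy (Theorem \ref{thm:approx}). The undecidability thus concerns systems at the stability threshold, as does the theorem of Blondel and Tsitsiklis on the joint spectral radius \cite{BT00}. The idea of reducing Hilbert's tenth problem to the sign of an oscillating real function goes back to Richardson \cite{Ric68}. Our task is to produce such functions from a linear time-invariant system, and to store many integer unknowns in two delays. We close with a planar example whose stability threshold is transcendental.

\section{Linear Retarded Jump-Diffusion Systems}
\subsection{Notations}
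We write $\N_0$ and $\R_0^+$ for the nonnegative integers and reals, $\ii$ for the imaginary unit, and $s_+=\max\{s,0\}$, with the convention $0^0=1$. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. For a polynomial $D$, the sum of the absolute values of its coefficients is $\|D\|_1$. Delays are collected in $\tau=(\tau_1,\ldots,\tau_p)\in(\R_0^+)^p$, and we put $\tau_0=0$ and $|\tau|=\sum_\ell\tau_\ell$. The letter $C$ stands for positive constants that may change from line to line.

\subsection{The Class of Systems}
Let $W^i$ be finitely many standard Brownian motions and $P^i$ finitely many Poisson processes with rates $\lambda_i$, all independent, on a filtered probability space satisfying the usual conditions.

\begin{definition}
A linear retarded jump-diffusion system (RJDS) $\Sigma$ with $p$ delays is the family of equations in $\R^n$, indexed by $\tau\in(\R_0^+)^p$,
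\begin{equation}\label{eq:sys}
\begin{split}
\mathrm d\xi(t)={}&\Big(\sum_{\ell=0}^pA_\ell\,\xi(t-\tau_\ell)+B\upsilon(t)\Big)\dd t\\
&+\sum_i\sum_{\ell=0}^pG_{i\ell}\,\xi(t-\tau_\ell)\dd W^i_t+\sum_i\sum_{\ell=0}^pR_{i\ell}\,\xi(t-\tau_\ell)\dd P^i_t,
\end{split}
\end{equation}
with left limits in the stochastic integrands. It is called rational if all matrices and rates are rational.
\end{definition}

Inputs $\upsilon$ are deterministic measurable functions with values in $[0,1]^m$. Initial conditions $\zeta$ are bounded random continuous functions on $[-\max_\ell\tau_\ell,0]$, measurable at time zero, and $\xi_{\zeta,\upsilon}$ denotes the solution. The linear \emph{delayed jump-diffusion systems} (DJDS) of \cite[Lemma 2.7]{JZ} are those in which the drift, the diffusion, and the reset term each use the current state and one delay of their own.

We compensate the Poisson processes and list all driving martingales as $N^i$. Their variances are $\mu_it$, where $\mu_i$ is $1$ or a Poisson rate, and their coefficient matrices are denoted by $C_{i\ell}$. The drift matrices become $\bar A_\ell=A_\ell+\sum_i\lambda_iR_{i\ell}$, and we call
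\begin{equation}\label{eq:mean}
\dot x(t)=\sum_{\ell=0}^p\bar A_\ell\,x(t-\tau_\ell)
\end{equation}
the \emph{mean dynamics}. Put $\chi(s,z)=sI-\bar A_0-\sum_{\ell\ge1}z_\ell\bar A_\ell$. Equation \eqref{eq:mean} is exponentially stable for all $\tau$ if and only if $\sum_\ell\bar A_\ell$ is Hurwitz and $\chi(\ii\omega,z)$ is invertible for all real $\omega\ne0$ and all $|z_1|=\dots=|z_p|=1$ \cite{HIT85}. We call it \emph{strongly stable} if $\chi(s,z)$ is invertible whenever $\re s\ge0$ and all $|z_\ell|\le1$. This is the usual strong delay-independent stability, and it implies the former property. Both properties are decidable for rational systems \cite{Tar51}.

\subsection{Incremental Stability}
The following notion is the case $q=2$ of \cite[Definition 2.2]{JZ}.

\begin{definition}
The system $\Sigma$ is $\delta$-ISS-M$_2$ at $\tau$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $t\ge0$ and all initial conditions and inputs,
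\[
\EE\|\xi_{\zeta,\upsilon}(t)-\xi_{\hat\zeta,\hat\upsilon}(t)\|^2\le\beta\big(\EE\|\zeta-\hat\zeta\|_\infty^2,t\big)+\gamma(\|\upsilon-\hat\upsilon\|_\infty).
\]
\end{definition}

Let $\Phi$ be the fundamental matrix of \eqref{eq:mean}, with $\Phi(0)=I$ and $\Phi(t)=0$ for $t<0$. Put $\Psi_i(t)=\sum_\ell C_{i\ell}\Phi(t-\tau_\ell)$. When \eqref{eq:mean} is exponentially stable, we define operators on symmetric matrices by
\[
\K(t)[Q]=\sum_i\mu_i\Psi_i(t)Q\Psi_i(t)^T,\qquad \T_\tau=\int_0^\infty\K(t)\dd t.
\]
The spectral radius $\varrho(\tau)$ of $\T_\tau$ is the \emph{noise gain}. Since $\T_\tau$ preserves the positive semidefinite cone, the Perron--Frobenius theorem for cones \cite[Chapter 1]{BP94} gives a nonzero $\Lambda\succeq0$ such that
\begin{equation}\label{eq:perron}
\Tr(\Lambda\T_\tau[Q])=\varrho(\tau)\Tr(\Lambda Q)\quad\text{for all symmetric }Q.
\end{equation}
The next lemma is the loop gain criterion of \cite{AMR09,FB18} in the present setting. We include a proof because its intermediate formulas are used later.

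\begin{lemma}\label{lem:crit}
For a linear RJDS and fixed $\tau$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Sigma$ is $\delta$-ISS-M$_2$ at $\tau$;
\item[(ii)] $\EE\|\xi_{\zeta,0}(t)\|^2\to0$ for every deterministic $\zeta$;
\item[(iii)] the mean dynamics is exponentially stable and $\varrho(\tau)<1$.
\end{enumerate}
In this case there are $C,\kappa>0$ such that
\begin{equation}\label{eq:iss}
\EE\|\xi_{\zeta,\upsilon}(t)\|^2\le C\e^{-\kappa t}\EE\|\zeta\|_\infty^2+C\int_0^t\e^{-\kappa(t-s)}\|\upsilon(s)\|^2\dd s
\end{equation}
for all $\zeta$ and all bounded deterministic $\upsilon$.
\end{lemma}

\begin{proof}
Let $x$ solve \eqref{eq:mean} with the forcing $B\upsilon$ and the initial condition $\zeta$. Put $\eta_i(t)=\sum_\ell C_{i\ell}\xi(t-\tau_\ell)$ and $Q(t)=\sum_i\mu_i\EE[\eta_i(t)\eta_i(t)^T]$, and define $Q^0$ in the same way with $x$ in place of $\xi$. Both are locally bounded. Variation of constants gives $\xi(t)=x(t)+\sum_i\int_0^t\Phi(t-s)\eta_i(s-)\dd N^i_s$. By the It\^o isometry,
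\begin{align}
\EE\|\xi(t)\|^2&=\EE\|x(t)\|^2+\int_0^t\Tr\big(\Phi(t-s)Q(s)\Phi(t-s)^T\big)\dd s,\label{eq:mom}\\
Q(t)&=Q^0(t)+\int_0^t\K(t-s)[Q(s)]\dd s.\label{eq:ren}
\end{align}

Assume (iii). Choose $\kappa>0$ so small that $\|\Phi(t)\|\le C\e^{-2\kappa t}$ and that $\T^\kappa=\int_0^\infty\e^{\kappa t}\K(t)\dd t$ has spectral radius less than one. Then $\EE\|x(t)\|^2$ and $\Tr Q^0(t)$ obey the bound in \eqref{eq:iss} with rate $2\kappa$. The convolution powers of $\K$ satisfy $\e^{\kappa t}\K^{*(j+1)}(t)[I]\preceq C(\T^\kappa)^j[I]$, so the resolvent kernel $\sum_{j\ge1}\K^{*j}(t)$ is $O(\e^{-\kappa t})$. Solving \eqref{eq:ren} and substituting in \eqref{eq:mom} yields \eqref{eq:iss}. By linearity, (i) follows. Clearly (i) implies (ii).

Assume (ii). Every solution $x=\EE\xi$ of \eqref{eq:mean} tends to zero, so \eqref{eq:mean} is exponentially stable. Suppose that $\varrho(\tau)\ge1$. Integrating \eqref{eq:ren} and using \eqref{eq:perron}, we obtain
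\[
\int_0^t\!\int_{t-s}^\infty\Tr\big(\Lambda\K(r)[Q(s)]\big)\dd r\dd s=\int_0^t\Big((\varrho(\tau)-1)\Tr(\Lambda Q)+\Tr(\Lambda Q^0)\Big)\dd s.
\]
Hence, whenever \eqref{eq:mean} is exponentially stable and $\varrho(\tau)\ge1$, there are $C,\kappa>0$ such that every solution satisfies
\begin{equation}\label{eq:crit}
\int_0^t\Tr(\Lambda Q^0(s))\dd s\le C\int_0^t\e^{-\kappa(t-s)}\Tr Q(s)\dd s.
\end{equation}
Take $v$ with $v^T\Lambda v>0$, zero input, and $\zeta(\theta)=(1+k\theta)_+v$. As $k\to\infty$, the function $x$ tends to $\Phi v$ in $L^2$, so $\int_0^\infty\Tr(\Lambda Q^0)\dd s$ tends to $\varrho(\tau)v^T\Lambda v>0$. Fix $k$ for which this integral is positive. By (ii), $Q(t)\to0$, so the right side of \eqref{eq:crit} tends to zero. This is a contradiction.
\end{proof}

From now on, we say that $\Sigma$ is \emph{stable at $\tau$} if these conditions hold. For later use, put $Y_i(\omega,z)=(C_{i0}+\sum_{\ell\ge1}z_\ell C_{i\ell})\chi(\ii\omega,z)^{-1}$. Plancherel's theorem gives
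\begin{equation}\label{eq:planch}
\T_\tau=\frac1{2\pi}\int_\R\Gamma(\omega,\e^{-\ii\omega\tau_1},\ldots,\e^{-\ii\omega\tau_p})\dd\omega,\qquad\Gamma[Q]=\re\sum_i\mu_iY_iQY_i^*.
\end{equation}
The integrand is $O(\omega^{-2})$ at infinity, uniformly in $\tau$. Thus $\varrho$ is continuous on $(\R_0^+)^p$ if \eqref{eq:mean} is exponentially stable for all delays.

\section{Systems with a Prescribed Stability Region}
In this section, we construct systems whose set of stable delays is given in advance. Throughout the paper we write
\[
\sigma=\tau_1\e^{2\tau_1},\qquad S_\ell=(\tau_1+\tau_\ell)\e^{2\tau_1},\qquad E_\ell(F)=\sum_{k\ge0}\frac{(S_\ell-k\sigma)_+^k}{k!}F^k,
\]
where $F$ is a square matrix. The last expression is the classical series obtained by solving a delay equation with the method of steps.

\begin{definition}
Let $\A_p$ be the $\Q$-algebra of functions on $(\R_0^+)^p$ generated by
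\begin{enumerate}
\item[(a)] the entries of $\e^{H\tau_\ell}$, for rational square matrices $H$ and $1\le\ell\le p$;
\item[(b)] the entries of $E_\ell(F)$, for rational square matrices $F$ with $\|F\|<1$ and $2\le\ell\le p$.
\end{enumerate}
An element of $\A_p$ is specified as a polynomial in finitely many generators.
\end{definition}

Note that $\A_p$ contains $\tau_\ell$, $\e^{\pm\tau_\ell}$, $\sigma$, and $S_\ell$. The noise gain increases when any noise channel is added, so subtraction is not directly available. The next lemma provides it through an energy whose total does not depend on the delay.

\begin{lemma}\label{lem:source}
Given finitely many $f\in\A_p$, one can compute an integer $k$, a rational strongly stable system $\dot X(t)=\mathsf A_0X(t)+\mathsf A_1X(t-\tau_1)$, a rational vector $v$, and a rational positive definite quadratic form $\Pi$ with the following properties. For the solution with $X(0)=v$ and $X(t)=0$ for $t<0$,
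\begin{enumerate}
\item[(i)] $\|X(t)\|\ge\e^{-2t}$ for $t\ge0$;
\item[(ii)] $\int_0^\infty\Pi(X(t))\dd t$ is a computable rational number $c_0$, independent of $\tau_1$;
\item[(iii)] each $\e^{-k|\tau|}f$ is a computable polynomial, with rational coefficients, in the correlations $\int_0^\infty X_i(t)X_j(t-\tau_\ell)\dd t$, $\ell\in\{0,2,\ldots,p\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shift every matrix occurring in a generator of type (a) by a negative integer multiple of $I$, so that it becomes Hurwitz. Let $H$ be block diagonal, with one copy of each shifted matrix for each of its columns and one further block equal to $-1$. Let $v_H$ be the stack of the corresponding unit vectors. Then $\e^{Ht}v_H$ lists $\e^{-t}$ and all entries of the shifted exponentials. Form $F$ and $v_F$ in the same way, without shifts, from the matrices of type (b) and one further block equal to $0$. Then $\|F\|<1$ and $\|v_F\|\ge1$. Let $X=(r,\hat r,w,y,\hat y)$ solve
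\begin{align*}
\dot r&=Hr,&\dot{\hat r}&=H\hat r+r(t-\tau_1),\\
\dot w&=-2w,&\dot y&=-2y+Fy(t-\tau_1)+w,\\
&&\dot{\hat y}&=-2\hat y+F\hat y(t-\tau_1)+w(t-\tau_1),
\end{align*}
with $v=(v_H,0,v_F,0,0)$. The characteristic matrix is block triangular, with diagonal blocks $sI-H$, $(s+2)I$, and $(s+2)I-zF$. So the system is strongly stable. Property (i) holds since $w(t)=\e^{-2t}v_F$. Moreover,
\[
\hat r(t)=(t-\tau_1)_+\e^{H(t-\tau_1)}v_H,\qquad\hat y(t)=y(t-\tau_1).
\]

The matrices $\Omega_j=\int_0^\infty t^j\e^{Ht}v_Hv_H^T\e^{H^Tt}\dd t$ solve successive Lyapunov equations with rational data, so they are rational. Define
\[
\Pi=\|r\|^2+\|\hat r\|^2+\|w\|^2+\Big\{\|y-w\|^2+\|y-F\hat y\|^2+\|y\|^2+\|\hat y\|^2-\|F\hat y\|^2\Big\}.
\]
This form is positive definite. Along the solution, the expression in braces equals
\[
\|w\|^2+\|\hat y\|^2-\|y\|^2-\frac{\mathrm d}{\mathrm dt}\|y\|^2,
\]
whose integral is that of $\|w\|^2$. Hence (ii) holds with $c_0=\Tr\Omega_0+\Tr\Omega_2+\|v_F\|^2/2$.

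It remains to prove (iii). We have
\[
\int_0^\infty r(t)\hat r(t)^T\dd t=\e^{H\tau_1}\Omega_1,\qquad\int_0^\infty r(t)r(t-\tau_\ell)^T\dd t=\e^{H\tau_\ell}\Omega_0.
\]
The range of $\Omega_j$ is the span of $\{\e^{Ht}v_H\mid t\ge0\}$, so $\Omega_ju=v_H$ has a rational solution $u$. Thus the entries of $\e^{H\tau_\ell}v_H$, $1\le\ell\le p$, are rational linear combinations of the listed correlations. The same holds for $y(\tau_\ell)$, $\ell\ge2$, because
\[
y(\tau_\ell)=\int_{\tau_\ell}^\infty(2y-\dot y)(t)\,\e^{-2(t-\tau_\ell)}\dd t=\int_0^\infty(4y-F\hat y-w)(t)\,\frac{v_F^Tw(t-\tau_\ell)}{\|v_F\|^2}\dd t.
\]
Differentiation shows that $\e^{2t}y(t)=\sum_{j\ge0}(\e^{2\tau_1}F)^j\frac{(t-j\tau_1)_+^{j+1}}{(j+1)!}v_F$. Therefore
\[
E_\ell(F)v_F=v_F+\e^{2\tau_1+2\tau_\ell}Fy(\tau_\ell).
\]
So every generator in use is a polynomial in the correlations and in $\e^{\tau_1},\ldots,\e^{\tau_p}$. Since each $\e^{-\tau_\ell}$ is a combination of correlations, (iii) holds for large $k$.
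\end{proof}

Fix $X$ as in Lemma \ref{lem:source}. An \emph{elementary gain} is a function
\begin{equation}\label{eq:gain}
g(\tau)=\int_0^\infty q\big(X(t),X(t-\tau_\ell)\big)\dd t,
\end{equation}
where $q$ is a rational positive definite quadratic form and $\ell\in\{0,2,\ldots,p\}$. Elementary gains are strictly positive. Let $\mathcal P$ be the set of nonempty finite sums of nonempty finite products of elementary gains.

\begin{lemma}\label{lem:gain}
For every polynomial $\phi$ in the correlations, with rational coefficients, one can compute a rational $c>0$ and representations of $c+\phi$ and $c-\phi$ as elements of $\mathcal P$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:source}(ii), multiples of the form $\Pi(X)+\Pi(X')$ give every positive rational constant as an elementary gain. This settles constant $\phi$. For a large rational $M$, the two forms $M(\Pi(X)+\Pi(X'))\pm X_iX'_j$ are positive definite. Their gains are $2Mc_0$ plus and minus the corresponding correlation. Finally, the asserted property passes to sums, and it passes to products because
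\[
cc'\pm\phi\phi'=\tfrac12(c+\phi)(c'\pm\phi')+\tfrac12(c-\phi)(c'\mp\phi').\qedhere
\]
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:real}
Given $f\in\A_p$, one can compute a rational linear RJDS $\Sigma_f$, with scalar input and Brownian noise only, such that:
\begin{enumerate}
\item[(i)] the drift uses no delay other than $\tau_1$, the noise does not use $\tau_1$, and the mean dynamics is strongly stable;
\item[(ii)] $\sign(1-\varrho(\tau))=\sign f(\tau)$ for all $\tau\in(\R_0^+)^p$, so $\Sigma_f$ is stable at $\tau$ if and only if $f(\tau)>0$;
\item[(iii)] if $f(\tau)\le0$, the solution with $\zeta\equiv0$ and $\upsilon\equiv1$ satisfies $\sup_{k\in\N_0}\EE\|\xi(kh)\|^2=\infty$ for every $h>0$.
\end{enumerate}
If $f$ is given as a rational combination of fixed $f_1,\ldots,f_s\in\A_p$, the dimension and the number of Brownian motions can be bounded independently of the coefficients.
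\end{theorem}

\begin{proof}
By Lemmas \ref{lem:source} and \ref{lem:gain}, there are $k$, $c>0$, and elementary gains $g_{ji}$ with
\begin{equation}\label{eq:bouquet}
1-c^{-1}\e^{-k|\tau|}f=\sum_j\prod_{i=1}^{m_j}g_{ji}.
\end{equation}
Consider a directed graph consisting of one cycle of length $m_j$ for each $j$, where the cycles share a vertex $o$ and are otherwise disjoint. Label the edges of cycle $j$ by $g_{j1},\ldots,g_{jm_j}$. For an edge $e$, let $g_e$ be its label, and let $q_e$ and $\ell_e$ be the data of $g_e$ in \eqref{eq:gain}. By rational diagonalization and the four-square theorem, $q_e=\sum_\alpha L_{e\alpha}^2$ with at most $8\dim X$ rational linear forms $L_{e\alpha}$.

The state of $\Sigma_f$ consists of a scalar $\xi^*$ and, for each vertex $i$, a vector $\xi^i$ of the size of $X$. With independent Brownian motions $W^*$ and $W^{e\alpha}$, let $\mathrm d\xi^*=(\upsilon-\xi^*)\dd t$ and
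\begin{align*}
\mathrm d\xi^i(t)={}&\big(\mathsf A_0\xi^i(t)+\mathsf A_1\xi^i(t-\tau_1)\big)\dd t+\delta_{io}\,v\,\xi^*(t)\dd W^*_t\\
&+v\sum_j\sum_{e:\,j\to i}\sum_\alpha L_{e\alpha}\big(\xi^j(t),\xi^j(t-\tau_{\ell_e})\big)\dd W_t^{e\alpha}.
\end{align*}
Property (i) is immediate.

Let $V_i$ be the matrix equal to $vv^T$ in the diagonal block $i$ and zero elsewhere. The range of $\T_\tau$ lies in the span of the $V_i$, and
\[
\T_\tau[V_j]=\sum_it_{ij}V_i,\qquad t_{ij}=\sum_{e:\,j\to i}g_e(\tau).
\]
Hence $\varrho(\tau)$ is the Perron eigenvalue of the irreducible nonnegative matrix $(t_{ij})$. Following its positive eigenvector around each cycle gives
\[
\sum_j\varrho(\tau)^{-m_j}\prod_{i=1}^{m_j}g_{ji}(\tau)=1.
\]
The left side is strictly decreasing in $\varrho$. Comparison with \eqref{eq:bouquet} and Lemma \ref{lem:crit} prove (ii).

Now let $f(\tau)\le0$, so that $\varrho(\tau)\ge1$. By \eqref{eq:perron}, the numbers $\Tr(\Lambda V_i)\ge0$ are not all zero and form a left eigenvector of $(t_{ij})$. By irreducibility they are all positive. For $\zeta\equiv0$ and $\upsilon\equiv1$ we have $Q^0(t)=(1-\e^{-t})^2V_o$, so the left side of \eqref{eq:crit} tends to infinity. Therefore the integrals $\int_{(k-1)h}^{kh}\Tr Q\dd s$ are unbounded in $k$. Since $Q(s)$ is a nonnegative combination of the $V_i$, \eqref{eq:mom} and Lemma \ref{lem:source}(i) give
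\[
\EE\|\xi(kh)\|^2\ge\e^{-4h}\|v\|^{-2}\int_{(k-1)h}^{kh}\Tr Q(s)\dd s.
\]
This proves (iii).

For the last claim, apply the two lemmas once to $\phi_i=\e^{-k|\tau|}f_i$, obtaining $c_i\pm\phi_i\in\mathcal P$. For $f=\sum_ia_if_i$, put $c=1+\sum_i|a_i|c_i$. Then
\[
c-\e^{-k|\tau|}f=1+\sum_{a_i\ne0}|a_i|\big(c_i-\sign(a_i)\phi_i\big).
\]
Positive rational factors can be absorbed in one gain of each product, so the graph has bounded size.
\end{proof}

\begin{remark}\label{rem:jump}
Replace each Brownian motion in $\Sigma_f$ by the difference of two independent Poisson processes of rate $1/2$. The compensators cancel, and $\K$, $\T_\tau$, \eqref{eq:mom}, and \eqref{eq:ren} are unchanged. Thus Theorem \ref{thm:real} and the results of the next section also hold for systems driven by jumps only.
\end{remark}

\section{Undecidability Results}
We use two classical facts. The first is the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93} in its form with nine unknowns \cite{Jon82}. Fix a recursively enumerable set $\Hs\subseteq\N_0$ that is not decidable. There is a polynomial $D_a(x_1,\ldots,x_9)$ in $a$ and $x$, with integer coefficients, such that
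\[
a\in\Hs\iff D_a(x)=0\ \text{ for some }x\in\N_0^9.
\]
The second fact concerns the Lambert function $\LW(z)=\sum_{j\ge1}(-j)^{j-1}z^j/j!$, which satisfies $\LW\e^{\LW}=z$. For $|z|<1/\e$ and real $M$, Lagrange inversion gives \cite[Section 5.4]{GKP94}
\begin{equation}\label{eq:lambert}
\sum_{k\ge0}\frac{(M-k)^k}{k!}z^k=\frac{\e^{M\LW(z)}}{1+\LW(z)}.
\end{equation}
With $M=S_\ell/\sigma$, the generators of type (b) are this series cut off at $k\le M$. In the first subsection we read integers from the right side of \eqref{eq:lambert}, and in the second from the terms that were cut off.

\subsection{Two Delays}
The next theorem is the main result of the paper. The idea of the proof is that $\tau_1$ selects a base $N=\sigma^{-2}$ and $\tau_2$ selects a large integer, whose digits in base $N$ are the unknowns.

\begin{theorem}\label{thm:two}
There is an algorithm that maps each $a\in\N_0$ to a rational linear DJDS $\Sigma_a$ of the form
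\begin{equation}\label{eq:two}
\begin{split}
\mathrm d\xi(t)={}&\big(A_0\xi(t)+A_1\xi(t-\tau_1)+B\upsilon(t)\big)\dd t\\&+\sum_i\big(G_{i0}\xi(t)+G_{i2}\xi(t-\tau_2)\big)\dd W^i_t,
\end{split}
\end{equation}
with dimension and number of Brownian motions bounded independently of $a$, such that:
\begin{enumerate}
\item[(i)] the mean dynamics is strongly stable, and $\Sigma_a$ is stable at $\tau=0$;
\item[(ii)] if $a\notin\Hs$, then $\Sigma_a$ is stable at every $\tau\in(\R_0^+)^2$;
\item[(iii)] if $a\in\Hs$, then $\varrho(\tau)>1$ for some $\tau$.
\end{enumerate}
Consequently, it is undecidable whether a rational system \eqref{eq:two} is $\delta$-ISS-M$_2$, or equivalently mean-square stable, for all delays.
\end{theorem}

\begin{proof}
Substitute a sum of four squares for each unknown of $D_a$. The resulting polynomial $\tilde D_a$ has $\nu=36$ unknowns, and it has a zero in $\Z^\nu$ exactly when $a\in\Hs$. Let $d\ge1$ bound its degree in the unknowns, and put
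\[
J=\nu+2,\qquad L=4Jd+1,\qquad K=J+L.
\]
We write $S=S_2$ and, for $\sigma>0$, $M=S/\sigma$. The pair $(\sigma,S)$ takes every value with $0\le\sigma\le S$. Unless stated otherwise, constants do not depend on $a$ or $\tau$. In particular, $N_0$ denotes one sufficiently large integer, which is built into the algorithm.

\emph{Step 1: phases.} For rational $r\in(0,1)$, let
\[
E_r=\sum_{k\ge0}\frac{(S-k\sigma)_+^k}{k!}(\ii r)^k.
\]
Its real and imaginary parts are entries of $E_2(F)$ with $F=\left[\begin{smallmatrix}0&-r\\r&0\end{smallmatrix}\right]$, so they lie in $\A_2$. Let $0<\sigma\le1/10$ and $z=\ii r\sigma$. Then $\e|z|\le1/2$ and $|\LW(z)|\le1/4$. Since $|M-k|^k/k!\le\e^k$ for $k>M$, the terms of \eqref{eq:lambert} with $k>M$ have total modulus at most $2^{1-M}$. Hence
\begin{equation}\label{eq:Er}
E_r=\frac{\e^{M\LW(z)}}{1+\LW(z)}\big(1+O(\e^{-M/3})\big).
\end{equation}
The Taylor series of $\LW$ gives $\re(M\LW(z))=O(\sigma S)$ and
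\begin{equation}\label{eq:phase}
\im\big(M\LW(z)-\log(1+\LW(z))\big)=\sum_{j=0}^{K-1}r^{2j+1}\sigma^{2j}(\gamma_jS+\gamma_j'\sigma)+O(S\sigma^{2K}),
\end{equation}
where $\gamma_j=(-1)^j(2j+1)^{2j}/(2j+1)!\ne0$ and $\gamma'_j\in\Q$.

Fix distinct rationals $r_1,\ldots,r_K\in(0,1)$. The matrix $(r_i^{2j+1})_{1\le i\le K,\,0\le j<K}$ is invertible by Vandermonde's formula. So there are integers $c\ge1$ and $e_{ki}$ with
\[
\gamma_j\sum_{i=1}^Ke_{ki}r_i^{2j+1}=c\,\delta_{jk}\qquad(0\le j<K,\ 1\le k\le J).
\]
For $1\le k\le J$, define
\[
Z_k=\prod_{e_{ki}>0}E_{r_i}^{\,e_{ki}}\prod_{e_{ki}<0}\overline{E_{r_i}}^{\,|e_{ki}|},\qquad\Theta_k=c\,\sigma^{2k}\Big(S+\frac{\gamma_k'}{\gamma_k}\sigma\Big).
\]
Then $\re Z_k$, $\im Z_k$, and $\Theta_k$ belong to $\A_2$.

Call $\tau$ \emph{admissible} if $0<\sigma\le1/N_0$ and $2<\Theta_J<4$. For $N_0$ large, admissibility implies $S\ge1$ and $C^{-1}\sigma^{-2J}\le S\le C\sigma^{-2J}$. Both $\e^{-M/3}$ and $S\sigma^{2K}$ are then $O(\sigma^L)$. By \eqref{eq:Er} and \eqref{eq:phase}, every admissible $\tau$ satisfies
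\begin{equation}\label{eq:Z}
\arg Z_k\equiv\Theta_k+O(\sigma^L)\pmod{2\pi},\qquad|Z_k|\ge C^{-1}\e^{-C\sigma S}.
\end{equation}

\emph{Step 2: integers.} Wherever the denominators are nonzero, put
\[
t_k=\frac{\im Z_k}{\re Z_k},\qquad\alpha_k=\Theta_k-\sum_{i=0}^L\frac{(-1)^it_k^{2i+1}}{2i+1},\qquad y_j=\frac{\alpha_j}{\alpha_J}-\frac{\alpha_{J-1}\alpha_{j+1}}{\alpha_J^2},
\]
for $1\le k\le J$ and $1\le j\le\nu$. Suppose that $\tau$ is admissible and that $|t_k|<\sigma$ for all $k$. We have $\arg Z_k\equiv\arctan t_k$ modulo $\pi$, and the sum in $\alpha_k$ is a Taylor polynomial of $\arctan t_k$. Hence \eqref{eq:Z} gives integers $n_k$ with
\begin{equation}\label{eq:alpha}
\alpha_k=\pi n_k+O(\sigma^L),\qquad n_k=O(\sigma^{-2J}).
\end{equation}
Since $\alpha_J=\Theta_J+O(\sigma)$ and $2<\Theta_J<4$, we have $n_J=1$. Thus $\alpha_k/\alpha_J=n_k+O(\sigma^{L-2J})$, and the integers
\begin{equation}\label{eq:digits}
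x_j=n_j-n_{J-1}n_{j+1}\qquad(1\le j\le\nu)
\end{equation}
satisfy $x_j=O(\sigma^{-4J})$ and $y_j=x_j+O(\sigma^{L-4J})$. By the mean value theorem,
\begin{equation}\label{eq:Dclose}
|\tilde D_a(y)-\tilde D_a(x)|\le C\|\tilde D_a\|_1\sigma^{-4J(d-1)}\sigma^{L-4J}=C\|\tilde D_a\|_1\sigma.
\end{equation}
We enlarge $N_0$ so that it exceeds twice the last constant $C$.

\emph{Step 3: the function.} Let $N_a=N_0(1+\|\tilde D_a\|_1)$ and
\[
g_a=(N_a\sigma)^2+(\Theta_J-3)^2+\sum_{k=1}^J\frac{t_k^2}{\sigma^2}+4\tilde D_a(y)^2-1.
\]
The function $\hat\alpha=(\re Z_J)^{2L+1}\alpha_J$ extends to an element of $\A_2$. Put $\Delta=\sigma\hat\alpha\prod_{k}\re Z_k\in\A_2$. Then $g_a$ is defined wherever $\Delta\ne0$, and it is a polynomial in $1/\Delta$ and elements of $\A_2$. For a large fixed integer $s$, the product $\Delta^{2s}g_a$ therefore extends to an element of $\A_2$ that vanishes wherever $\Delta$ does. Define
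\[
f_a=\Delta^{2s}g_a+\e^{-\tau_2}\in\A_2,\qquad\Sigma_a=\Sigma_{f_a}.
\]
The parameter $a$ enters only through $N_a^2$ and the coefficients of $\tilde D_a^2$. So $f_a$ is a rational combination of finitely many fixed elements of $\A_2$, with coefficients computable from $a$. Theorem \ref{thm:real} gives the form \eqref{eq:two} and the bound on the size. It also gives (i), since $f_a(0)=1$.

\emph{Step 4: proof of} (ii). Suppose that $f_a(\tau)\le0$ for some $\tau$. Then $\Delta\ne0$ and $g_a<0$. Hence $0<\sigma<1/N_a$, $2<\Theta_J<4$, $|t_k|<\sigma$ for all $k$, and $|\tilde D_a(y)|<1/2$. Step 2 applies, and \eqref{eq:Dclose} gives $|\tilde D_a(x)|<1$. This value is an integer, so it is zero and $a\in\Hs$.

\emph{Step 5: proof of} (iii). Let $\tilde D_a(x)=0$ with $x\in\Z^\nu$. In this step constants may depend on $a$ and $x$. For a large integer $N$, define
\[
n_J=1,\qquad n_{J-1}=N,\qquad n_j=Nn_{j+1}+x_j\quad(j=\nu,\ldots,1),
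\]
and choose $\tau$ with $\sigma=N^{-1/2}$ and $S=\pi n_1N/c$. This is possible because $n_1\sim N^{J-1}$. Since $n_1N^{1-k}=n_k+O(1/N)$, we have $\Theta_k=\pi n_k+O(\sigma^2)$ for $1\le k\le J$. So $\tau$ is admissible for large $N$, and \eqref{eq:Z} gives $|\re Z_k|\ge|Z_k|/2$ and $t_k=O(\sigma^2)$.

Step 2 now applies. As $\alpha_k=\pi n_k+O(\sigma^2)$, the integers in \eqref{eq:alpha} are the ones just defined, and \eqref{eq:digits} returns the given zero $x$. By \eqref{eq:Dclose}, $\tilde D_a(y)\to0$ as $N\to\infty$. Therefore
\[
g_a\to(\pi-3)^2-1<-\tfrac12.
\]
On the other hand, \eqref{eq:Z} and $\alpha_J\to\pi$ give $\Delta^{2s}\ge C^{-1}\sigma^{2s}\e^{-C\sigma S}$, while $\tau_2=S\e^{-2\tau_1}-\tau_1\ge S/2$ for large $N$. Since $S\ge C^{-1}\sigma^{-2J}$, it follows that $\e^{-\tau_2}=o(\Delta^{2s})$. Thus $f_a(\tau)<0$ for large $N$, and $\varrho(\tau)>1$ by Theorem \ref{thm:real}.
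\end{proof}

By a \emph{hierarchy of tests} we mean an algorithm that lists, for a rational system \eqref{eq:two}, a sequence of finite systems of polynomial equations and inequalities in real unknowns, with rational coefficients. We require that solvability of any one of them implies stability for all delays. This covers linear and bilinear matrix inequalities and sum-of-squares programs of increasing degree.

\begin{corollary}\label{cor:lmi}
\begin{enumerate}
\item[(i)] Every hierarchy of tests fails, at all of its levels, for infinitely many rational systems \eqref{eq:two} that are stable for all delays.
\item[(ii)] There is no computable function $b(\Sigma)$ such that every rational system \eqref{eq:two} that is stable at $\tau=0$, but not for all delays, is unstable at some $\tau\in[0,b(\Sigma)]^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each level of a hierarchy is decidable \cite{Tar51}. If only finitely many stable systems were missed, we could enumerate the complement of $\Hs$, and $\Hs$ would be decidable. For (ii), Step 4 turns an unstable $\tau$ into a zero of $\tilde D_a$ with $|x_j|\le C\sigma^{-4J}\le CS^2\le C(1+\tau_2)^2$. A computable bound on $\tau_2$ would reduce membership in $\Hs$ to a finite search.
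\end{proof}

\subsection{Small Delays}
The unstable delays found above have $\tau_2$ large. We now show that, with more delays in the noise, the problem is also undecidable in any neighbourhood of zero.

\begin{theorem}\label{thm:small}
Let $b>0$ be rational. There is an algorithm that maps each $a\in\N_0$ to a rational linear RJDS with $21$ delays, of size bounded independently of $a$ and with strongly stable mean dynamics, such that:
\begin{enumerate}
\item[(i)] if $a\notin\Hs$, the system is stable at every $\tau\in(0,b]^{21}$;
\item[(ii)] if $a\in\Hs$, then $\varrho(\tau)>1$ at points $\tau\in(0,b]^{21}$ arbitrarily close to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat $b=1/10$. Indeed, dividing the drift by $k^2$ and the diffusion by $k$, for an integer $k\ge1$, replaces $\varrho(\tau)$ by $\varrho(\tau/k^2)$. We name the delays
\[
\tau=(\tau_1,\theta_1,\ldots,\theta_9,\hat s_1,\ldots,\hat s_9,\hat w,\eta)\in(0,1/10]^{21}.
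\]
Put $M_j=1+\theta_j/\tau_1=S_{1+j}/\sigma$, $w=-\LW(-\sigma/2)$, and $s_j=M_jw$. Then $w\e^{-w}=\sigma/2$, $0<w<1/10$, and $0<s_j=S_{1+j}\e^w/2<1$. The delays $\hat w$ and $\hat s_j$ will serve as guesses for $w$ and $s_j$.

Consider the weights
\[
\pi_j(k)=\frac{(k-M_j)_+^k}{k!}\Big(\frac\sigma2\Big)^k\qquad(k\ge2).
\]
They are nonnegative and not all zero, and they are exactly the terms with $k>M_j$ of \eqref{eq:lambert} at $z=-\sigma/2$. Let $d$ bound the degree of $D_a$ in the unknowns. Apply $(z\partial_z)^i$ to \eqref{eq:lambert} at fixed $M$, and use $z\partial_z=\frac w{1-w}\partial_w$. For $0\le i\le2d$ this gives
\begin{equation}\label{eq:moments}
\sum_{k\ge2}k^i\pi_j(k)=\frac{\e^{-s_j}q_i(w,s_j)}{(1-w)^{2i+1}}-Y_{ji},
\end{equation}
where $q_i$ is a polynomial with integer coefficients and
\[
Y_{ji}=\sum_{k\ge0}k^i\Big(-\frac12\Big)^k\frac{(S_{1+j}-k\sigma)_+^k}{k!}.
\]
The functions $Y_{ji}$ are bounded on the box and belong to $\A_{21}$. To see the latter, let $U$ be the nilpotent shift matrix of size $2d+1$ and $F=-\frac12(I+\frac12U)$. Then $\|F\|\le3/4$, and the entries $(-\frac12)^k2^{-i}\binom ki$ of $F^k$ span the sequences $k^i(-\frac12)^k$, $i\le2d$, over $\Q$.

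Write $p_a(k)=2D_a(k_1-2,\ldots,k_9-2)^2-1=\sum_ic_ik_1^{i_1}\cdots k_9^{i_9}$, and define
\[
V_a(w',s')=\sum_ic_i\prod_{j=1}^9\Big((1-w')^{4d-2i_j}\e^{-s'_j}q_{i_j}(w',s'_j)-(1-w')^{4d+1}Y_{ji_j}\Big).
\]
This function also depends on $\tau_1$ and $\theta$, through the $Y_{ji}$. We have $V_a(\hat w,\hat s)\in\A_{21}$, and by \eqref{eq:moments},
\begin{equation}\label{eq:V}
V_a(w,s)=(1-w)^{9(4d+1)}\sum_{k_1,\ldots,k_9\ge2}p_a(k)\prod_{j=1}^9\pi_j(k_j).
\end{equation}

The quality of the guesses is measured by the vector $u=(u_0,\ldots,u_9)$ with entries
\[
u_0=\hat w\e^{-\hat w}-\sigma/2,\qquad u_j=\tau_1\hat s_j-(\tau_1+\theta_j)\hat w,
\]
all in $\A_{21}$. The derivative of $t\e^{-t}$ exceeds $1/2$ on $[0,1/10]$. Hence $|\hat w-w|\le2|u_0|$ and $\tau_1|\hat s_j-s_j|\le|u_j|+|u_0|$. Moreover, $V_a$ is Lipschitz on $[0,1]^{10}$ with constant $C\|p_a\|_1$, uniformly over the box. So there is a fixed integer $N_1$ such that, with $N_a=N_1(1+\|p_a\|_1)$,
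\begin{equation}\label{eq:lip}
\tau_1|V_a(\hat w,\hat s)-V_a(w,s)|\le N_a\|u\|.
\end{equation}
We apply Theorem \ref{thm:real} to
\[
f_a=\eta\tau_1V_a(\hat w,\hat s)+N_a\big(\eta^2+\|u\|^2\big),
\]
which is a rational combination of finitely many fixed elements of $\A_{21}$.

If $a\notin\Hs$, then $p_a(k)\ge1$ in every term of \eqref{eq:V}, so $V_a(w,s)>0$. By \eqref{eq:lip}, $f_a\ge N_a(\eta^2-\eta\|u\|+\|u\|^2)>0$ on the box. This proves (i).

Now let $D_a(x)=0$ with $x\in\N_0^9$. Choose $\theta_j=(x_j+\frac12)\tau_1$, so that the smallest $k$ with $\pi_j(k)>0$ is $x_j+2$. The sum in \eqref{eq:V} is then a convergent power series in $\sigma$ with fixed coefficients. Its lowest term comes from $k=(x_1+2,\ldots,x_9+2)$ alone, where $p_a(k)=-1$. Thus $V_a(w,s)<0$ for all small $\tau_1$. Take $\hat w=w$ and $\hat s=s$. These are positive, tend to zero with $\tau_1$, and make $u=0$. Then $f_a<0$ for all small $\eta>0$, which proves (ii).
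\end{proof}

\begin{remark}
These systems have $f_a(0)=0$, so the delay-free system lies exactly at the threshold $\varrho=1$. By continuity, Theorem \ref{thm:small} also shows that the condition $\varrho\le1$ on the closed box $[0,b]^{21}$ is undecidable. This condition says that the system is stable on that box whenever its noise is multiplied by a factor in $[0,1)$. We make no claim about the strict condition $\varrho<1$ on a closed box.
\end{remark}

\subsection{Symbolic Models}
Incremental stability is in general only a sufficient condition for the existence of symbolic models. For the systems of Theorem \ref{thm:real}, it is also necessary if the model has to reproduce the law of the state.

Fix $\tau$ and a sampling time $h>0$. Let $S_h(\Sigma,\tau)$ be the transition system whose states are the finite words over $[0,1]^m$. The initial state is the empty word, and a transition appends one letter. The output of a word of length $k$ is the law of $\xi(kh)$ under $\zeta\equiv0$ and the corresponding piecewise constant input. Outputs are probability measures with finite second moment, and they are compared in the $2$-Wasserstein metric.

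An \emph{$\varepsilon$-symbolic model} is a finite transition system, with outputs in the same space, that is $\varepsilon$-approximately bisimilar to $S_h(\Sigma,\tau)$ \cite{GP07}. This means that there is a relation between the states under which every initial state is related to an initial state, related states have outputs at distance at most $\varepsilon$, and every transition from one of two related states is matched by a transition from the other with related successors.

\begin{corollary}\label{cor:symb}
For any fixed $h,\varepsilon>0$, it is undecidable whether a rational system \eqref{eq:two} has an $\varepsilon$-symbolic model at every $\tau\in(\R_0^+)^2$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:two}, it suffices to show that $\Sigma_f$ has such a model at $\tau$ exactly when it is stable at $\tau$. If a model exists, all outputs of $S_h(\Sigma_f,\tau)$ lie within $\varepsilon$ of finitely many measures, so their second moments are bounded. Theorem \ref{thm:real}(iii) then gives $f(\tau)>0$.

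For the converse we use the input sequence construction of \cite{CGG13,ZAG15,JZ}. The states are the words of length $N$ over $\{0,1/N,\ldots,1\}$, with the same outputs as in $S_h(\Sigma_f,\tau)$. The zero word is initial, and a transition appends a letter and deletes the first one. Prefixing zeros to a word does not change its output. Relate a word, padded with zeros in front if necessary, to a state if its last $N$ letters are each within $1/N$ of the letters of that state. Transitions can be matched in both directions. Applying \eqref{eq:iss} to the difference of the two solutions, the squared distance between related outputs is at most $C(\e^{-\kappa Nh}+N^{-2})$. This is below $\varepsilon^2$ for large $N$.
\end{proof}

Note that the noise-free part of $\Sigma_a$, which is the system abstracted in \cite{JZ}, is stable for all delays and all $a$. The obstruction comes entirely from the noise.

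\section{Limits of the Undecidability}
\subsection{One Delay}
We consider the continuous Skolem problem for rational data on the half-line: given rational $H$, $u$, and $v$, decide whether $u^T\e^{Ht}v=0$ for some $t\ge0$. To our knowledge its decidability is open; see \cite{BDJB10,COW16}. The next theorem shows that Theorem \ref{thm:two} has an analogue with a single delay only if this problem is undecidable.

\begin{theorem}\label{thm:one}
Deciding whether a rational linear RJDS with $p=1$ is stable for all $\tau\ge0$ is Turing equivalent to the continuous Skolem problem.
\end{theorem}

\begin{proof}
For one direction, apply Theorem \ref{thm:real} to $f=(u^T\e^{H\tau}v)^2\in\A_1$.

For the other, first decide whether the mean dynamics is exponentially stable for all delays. If it is not, the answer is negative by Lemma \ref{lem:crit}. Otherwise $\T_0$ is a computable rational matrix, and we can decide whether $\varrho(0)<1$. Assume that it is. The gain $\varrho(\tau)$ is continuous and is an eigenvalue of $\T_\tau$. So the system is stable for all delays if and only if $\det(I-\T_\tau)$ has no zero $\tau\ge0$.

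For symmetric $Q$, put $U(\theta)=\int_0^\infty\Phi(t+\theta)Q\Phi(t)^T\dd t$. The matrix $\T_\tau[Q]$ is a linear function of $U(0)$ and $U(-\tau)$ with rational coefficients. As in the theory of delay Lyapunov matrices \cite{KP06}, the functions $Y(\theta)=U(\theta)$ and $Z(\theta)=U(\theta-\tau)$ solve, on $[0,\tau]$, the boundary value problem
\begin{gather*}
Y'=\bar A_0Y+\bar A_1Z,\qquad Z'=-Z\bar A_0^T-Y\bar A_1^T,\\
Y(0)=Z(\tau),\qquad\bar A_0Y(0)+\bar A_1Z(0)+Z(\tau)\bar A_0^T+Y(\tau)\bar A_1^T=-Q.
\end{gather*}
We recall why the solution is unique. Extend a solution with $Q=0$ to all of $\R$. Both $Y$ and $Z$ satisfy
\[
X''=\bar A_0X'-X'\bar A_0^T+\bar A_0X\bar A_0^T-\bar A_1X\bar A_1^T,
\]
and the boundary conditions read $Y(0)=Z(\tau)$ and $Y'(0)=Z'(\tau)$. Hence $Z(\theta)=Y(\theta-\tau)$ for all $\theta$. Then $Y(\theta)$ and $Y(-\theta)^T$ both solve \eqref{eq:mean}. So $Y$ is an exponential polynomial that decays exponentially at both ends of $\R$, and therefore $Y=Z=0$.

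By Cramer's rule, the entries of $\T_\tau$ are thus quotients of polynomials in the entries of $\e^{H\tau}$, with a common denominator that never vanishes. Here $H$ is the rational matrix of the above differential system, and the polynomials have rational coefficients. The numerator of $\det(I-\T_\tau)$ is such a polynomial as well. Direct sums and Kronecker sums bring it to the form $u^T\e^{H'\tau}v$ with rational data, which is an instance of the continuous Skolem problem.
\end{proof}

\subsection{Approximation of the Worst-Case Gain}
Although the exact question is undecidable, the corresponding approximation problem can be solved.

\begin{theorem}\label{thm:approx}
There is an algorithm that, given a rational linear RJDS with strongly stable mean dynamics and a rational $\varepsilon>0$, computes $\varrho^*=\sup_{\tau\in\mathcal D}\varrho(\tau)$ within $\varepsilon$. Here $\mathcal D$ is $(\R_0^+)^p$ or a box with rational endpoints. In particular, stability on $\mathcal D$ is decided for all such systems with $\varrho^*\ne1$.
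\end{theorem}

\begin{proof}
By strong stability, $\|\chi(\ii\omega,z)^{-1}\|\le C(1+|\omega|)^{-1}$ for real $\omega$ and $z$ on the torus. Hence the function $\Gamma$ in \eqref{eq:planch}, and each of its derivatives in $\omega$ and in the angles of $z$, is bounded by $C(1+\omega^2)^{-1}$. These functions are semialgebraic in $(\omega,\re z,\im z)$, so valid constants can be computed \cite{Tar51}. Expand $\Gamma=\sum_{k\in\Z^p}\Gamma_k(\omega)z^k$. Integration by parts in the angles gives
\[
\|\Gamma_k(\omega)\|+\|\Gamma_k'(\omega)\|\le C(1+\|k\|)^{-p-1}(1+\omega^2)^{-1}.
\]
Therefore
\[
\T_\tau=\sum_{k\in\Z^p}\mathcal G_k(k^T\tau),\qquad\mathcal G_k(t)=\frac1{2\pi}\re\int_\R\Gamma_k(\omega)\e^{-\ii\omega t}\dd\omega.
\]
Each $\mathcal G_k$ can be evaluated to any accuracy by quadrature and has a computable modulus of continuity. One integration by parts in $\omega$ gives $\|\mathcal G_k(t)\|\le C(1+\|k\|)^{-p-1}(1+|t|)^{-1}$, again with computable $C$.

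Truncate the sum, and replace each remaining $\mathcal G_k$ by a compactly supported piecewise linear function with rational data. For any rational $\delta>0$, this produces a semialgebraic function $\tilde\T_\tau$ with $\|\tilde\T_\tau-\T_\tau\|\le\delta$ for all $\tau$. The spectral radius is continuous and semialgebraic, and we have a computable bound on $\|\T_\tau\|$. So Tarski's procedure finds a $\delta$ for which the two spectral radii differ by at most $\varepsilon/2$. The same procedure computes the supremum of the spectral radius of $\tilde\T_\tau$ over $\mathcal D$ within $\varepsilon/2$. The last claim follows by decreasing $\varepsilon$ until $\varrho^*$ is separated from $1$.
\end{proof}

\section{An Example}
The systems of Section 4 are very large, but the departure from the deterministic theory is already visible in the plane. For $g\in\R$, consider
\[
\mathrm d\xi_1=-\xi_1\dd t+g\big(\xi_2(t)+\xi_1(t-\tau)\big)\dd W_t,\qquad\mathrm d\xi_2=(\xi_1-\xi_2)\dd t.
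\]
The noise enters through the first coordinate, and the response of the mean dynamics to that direction is $(\e^{-t},t\e^{-t})$. Hence $\T_\tau$ has rank at most one, and
\[
\varrho(\tau)=g^2\int_0^\infty\big(t\e^{-t}+\e^{-(t-\tau)}\mathbf 1_{t\ge\tau}\big)^2\dd t=g^2\Big(\frac34+\Big(\tau+\frac12\Big)\e^{-\tau}\Big).
\]
The worst delay is $\tau=1/2$. By Lemma \ref{lem:crit}, the system is stable for all delays if and only if
\[
g^2<\big(3/4+\e^{-1/2}\big)^{-1}\approx0.737.
\]
This threshold is transcendental. In contrast, a finite set of matrix inequalities that is polynomial in $g$ and in its unknowns, with rational coefficients, is feasible on a set of values of $g$ whose boundary points are algebraic \cite{Tar51}. So no such condition, including that of \cite[Lemma 2.7]{JZ}, is exact even for this planar family.

\end{document}
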